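# Manifoldron Revisited: Optimal Boundary Approximation via Empty Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Manifoldron triangulates each class, trims the triangulations by a $k$-nearest-neighbor rule, and predicts from the resulting envelopes. Its universal boundary approximation theorem is qualitative, and the proof replaces the neighbor rule by a distance threshold. We determine the worst-case error for every $k$. For a boundary of smoothness $\beta\in(1,2]$ in $\mathbb R^D$, the misclassified volume has exact order $n^{-\beta/(\beta+D-1)}+n^{-1/D}k^{-(D-1)/D}$. We also find the exact order of the distance from the errors to the true boundary. With overlapping envelopes resolved by comparing Voronoi radii, the untrimmed Manifoldron has no tuning parameter and attains the minimax rate for all $\beta\in(1,2]$ at once, with no logarithmic loss, for every bounded density. Uniform smoothness is not needed. For boundaries that are lower Ahlfors regular, it suffices that the local Hölder constant be integrable to the power $(D-1)/(\beta+D-1)$. With any smaller power, no classifier attains the rate.

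## I. Introduction

A classifier can partition the sample space directly from the data, without fitting a parametric boundary. The Manifoldron of Wang *et al.* [1] does this with one trimmed Delaunay triangulation per class. Its main guarantee [1, Proposition 1] concerns noiseless labels and a positive density. Given enough samples, the learned boundary lies within $\epsilon_1$ of the true one, and the misclassified volume is at most $\epsilon_2$.

This guarantee has three limitations. (i) The proof trims at a distance chosen from $\epsilon_1$ and $\epsilon_2$, whereas the algorithm trims by the number $k$ of neighbors. Sensitivity to $k$ is listed in [1] as an unresolved weakness. (ii) The proof locates the boundary only to within the spacing of the samples, which is of order $n^{-1/D}$ at best. The nearest-neighbor rule already has this accuracy. (iii) The proof needs a positive density, and it uses that the $r$-neighborhood of the boundary has volume $O(r)$.

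Faster rates are known for other estimators, typically for convex or uniformly smooth sets and with a scale parameter that must be selected. Can the Manifoldron reach those rates, and can it do so under weaker assumptions?

We answer both questions positively. Our analysis rests on the fact that the Delaunay simplices near a boundary become long and thin, in proportions that match the local smoothness. Trimming with a small $k$ removes these simplices. If they are kept, the two envelopes may overlap, a case for which [1] specifies no rule. We supply a rule with no parameter.

**Main contributions.** (i) We prove consistency for every density and every measurable labeling, simultaneously for all $k\ge D$ (Proposition 1). (ii) We prove matching upper and lower bounds, as functions of $n$ and $k$, for both errors considered in [1] (Proposition 2). (iii) We show that the untrimmed classifier attains the minimax rate for every bounded density, over a class that allows corners and unbounded curvature (Proposition 3). The integrability exponent defining this class is the smallest possible for any classifier (Proposition 4).

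## II. Related Work

Two bodies of work are close to this paper.

**Classification with smooth boundaries.** Put $\theta=\beta/(\beta+D-1)$. For uniformly $\beta$-Hölder boundaries, the minimax rates $n^{-\theta}$ in volume and $(\log n/n)^\theta$ in Hausdorff distance are classical [2], [3]. The estimators there are built from $\beta$. Adaptation is possible by aggregating empirical risk minimizers [4], and entropy bounds for noiseless classification are developed in [5]. The nearest-neighbor partition has volume error of order $n^{-1/D}$ [6]. We claim no novelty for the exponent $\theta$, or for the bump construction used in Proposition 4, which follows [2].

**Set estimation by hulls.** The $r$-convex hull [7] and the local convex hull [8] attain $(\log n/n)^{2/(D+1)}$ for sets of bounded curvature, given a suitable radius and a density bounded below. Aamari, Aaron, and Levrard [9] extend this rate to manifolds with boundary. Aaron [10] used a Delaunay complex restricted by nearest neighbors to estimate supports. For the convex hull, Brunel [11] obtained the rate $n^{-2/(D+1)}$ with an exponential tail for every bounded density.

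Proposition 3 gives, for classification, a bound of the form in [11] without convexity. It needs neither bounded curvature, nor a lower bound on the density, nor a chosen radius. To our knowledge, the rate over this class was not known for any estimator, and the dependence on $k$ in Proposition 2 is also new.

Several tools are borrowed. Large Voronoi cells detect boundaries in [7], [9], and farthest Voronoi vertices are the poles of [12]. Lemma 6 combines Brunel's use of Bronshtein's entropy bound [13] with the inversion that relates empty balls to convex hulls [14]. Lemma 7 is a stopping-time covering in the spirit of cap coverings [15]. The idea of integrating a local rolling radius comes from [16].

## III. Manifoldron

### A. Key Steps of the Manifoldron

Let $D\ge2$, $d=D-1$, and $\Omega=[-1,1]^D$. We write $B(x,r)$ for the open Euclidean ball, $\operatorname{vol}$ for Lebesgue measure, and $\sigma$ for $d$-dimensional Hausdorff measure. A Borel function $g:\Omega\to\{0,1\}$ has regions $\mathcal R_i=g^{-1}(i)$ and decision boundary $\mathcal H(g)=\overline{\mathcal R_0}\cap\overline{\mathcal R_1}$.

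We observe $n$ independent samples from a law $\mu$ with density $p$ on $\Omega$, labeled by $g$. They are almost surely in general position. Let $\mathcal X_i$ be the set of samples with label $i$, and let $D\le k\le n$.

**Delaunay triangulation.** Triangulate each $\mathcal X_i$. The $D$-simplices cover the interior of $\operatorname{conv}\mathcal X_i$, and their open circumballs contain no point of $\mathcal X_i$.

**Simplex trimming.** Retain a $D$-simplex if each vertex has all the other vertices among its $k$ nearest neighbors in the full sample. Let $\mathcal S_i^k$ be the union of the retained simplices of class $i$. Its boundary is the envelope. Nothing is trimmed when $k=n$, and nothing would survive if $k<D$.

**Sample prediction.** A point in exactly one $\mathcal S_i^k$ receives label $i$. A point in neither receives the label of the closer envelope, with distance measured to the facets themselves. A point in both receives the label with the smaller *Voronoi radius*
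$$
\rho_i(x)=\sup\{|o-x|:\ B(o,|o-x|)\cap\mathcal X_i=\varnothing\}.
$$
Remaining ties go to label $0$. We denote the classifier by $\tilde g_k$.

The overlap rule is our addition. The number $\rho_i(x)$ is the radius of the Voronoi cell of $x$ after insertion into $\mathcal X_i$, so it is computable in polynomial time for fixed $D$. We use two elementary facts.

* **(V1)** If $\rho_i(x)<\infty$, then $x$ is interior to $\operatorname{conv}\mathcal X_i$. Otherwise an open half-space with $x$ on its boundary would miss $\mathcal X_i$.
* **(V2)** If $x$ lies in an open ball of radius $r$ that misses $\mathcal X_i$, then $\rho_i(x)\ge r/2$. To see this, take as a diameter the segment from $x$ through the center to the sphere.

### B. Error Measures

For a classifier $\tilde g$, put
$$
e_1(\tilde g)=\sup\{\operatorname{dist}(x,\mathcal H(g)):\tilde g(x)\ne g(x)\},\qquad
e_2(\tilde g)=\int_\Omega|\tilde g-g|^2\,dx,
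$$
with $\sup\varnothing=0$. If $e_1(\tilde g)\le\epsilon_1$, then $\mathcal H(\tilde g)$ lies in the closed $\epsilon_1$-neighborhood of $\mathcal H(g)$. Thus $e_1$ and $e_2$ control the two properties in [1, Proposition 1]. We also write
$$
\mathcal W_k=\{x\in\Omega:\ \tilde g_{k'}(x)\ne g(x)\text{ for some }k'\in[k,n]\}.
$$
A bound on $\mathcal W_k$ covers every data-dependent choice of $k'\ge k$.

## IV. Properties of the Manifoldron

We first state the results. We then analyze a single test point, derive the upper bounds, and finish with the lower bounds.

### A. Boundary Approximation Capability

**Proposition 1 (universal approximation).** *Let $p$ be any density.*

1. *Suppose that $p>0$ almost everywhere. For each $\epsilon>0$ there is $\kappa>0$ such that, with probability tending to one, $e_1(\tilde g_k)\le\epsilon$ simultaneously for all $g$ and all $D\le k\le\kappa n$.*
2. *For every Borel $g$, we have $\mathbb E\,\mu(\mathcal W_D)\to0$. If $p>0$ almost everywhere, then also $\mathbb E\operatorname{vol}(\mathcal W_D)\to0$.*

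For the rates, fix $\beta\in(1,2]$ and recall that $\theta=\beta/(\beta+d)$.

**Definition 1 (local Hölder constant).** For $\mathcal R\subset\mathbb R^D$ and $y\in\partial\mathcal R$, let $L(y)$ be the least $L\ge1$ for which some unit vector $\nu$ satisfies, for all $z$,
$$
\nu\cdot z>L|z|^\beta\ \Rightarrow\ y+z\in\mathcal R,\qquad
\nu\cdot z<-L|z|^\beta\ \Rightarrow\ y+z\notin\mathcal R. \tag{1}
$$
If there is no such $L$, put $L(y)=\infty$.

By compactness of the unit sphere, the minimum is attained and the sublevel sets of $L$ are closed. The two conditions on $z$ in (1) are open, so every boundary point $y+z$ satisfies $|\nu\cdot z|\le L(y)|z|^\beta$.

**Definition 2 (boundary classes).** The class $\mathcal G_\beta(A)$ consists of the nonconstant $g$ for which both regions $\mathcal R=\mathcal R_0,\mathcal R_1$ satisfy
$$
\sigma(\partial\mathcal R\cap B(y,s))\ge s^d/A\quad(y\in\partial\mathcal R,\ 0<s\le1), \tag{2}
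$$
$$
\int_{\partial\mathcal R}L(y)^{1-\theta}\,d\sigma(y)\le A. \tag{3}
$$
Boundaries are taken in $\mathbb R^D$. The subclass $\mathcal G_\beta^\infty(A)$ requires in addition that $L\le A$ on $\mathcal H(g)$ and that $\operatorname{dist}(\mathcal H(g),\partial\Omega)\ge1/A$.

Every convex body satisfies (2) and (3) for some $A$. Indeed, suppose that $K$ is convex and contains a unit ball, and let $r(y)$ be the largest radius of a closed ball in $K$ through $y\in\partial K$. Then $\sigma\{r\ge t\}\ge(1-t)^d\sigma(\partial K)$ for $0\le t\le1$ [16]. This gives $\sigma\{L>\lambda\}=O(1/\lambda)$, which implies (3) because $1-\theta<1$.

In particular, the edges of $\Omega$ cause no difficulty. For suitable $A$, the class $\mathcal G_\beta^\infty(A)$ contains the indicator of any given compact $C^{1,\beta-1}$ domain interior to $\Omega$. The class $\mathcal G_2(A)$ also accommodates finite disjoint unions of convex bodies interior to $\Omega$, even bodies whose corners are dense, and their images under smooth diffeomorphisms of $\Omega$.

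**Assumption 1.** The density satisfies $0<a\le p\le b<\infty$ on $\Omega$.

Unless stated otherwise, positive constants $c,C,\kappa,n_0$ depend only on $D,\beta,A,a,b$, and $A_0$ depends only on $D,\beta$. Define
$$
\psi_{n,k}(m)=\Big(\frac mn\Big)^{\theta}+\Big(\frac mn\Big)^{1/D}\min\Big\{1,\frac mk\Big\}^{d/D}.
$$

**Proposition 2 (sharp boundary approximation).** *Suppose that Assumption 1 holds and $D\le k\le n$.*

1. *If $g\in\mathcal G_\beta^\infty(A)$ and $0<\delta<1$, then with probability at least $1-\delta$,*
$$
e_1(\tilde g_{k'})\le C\psi_{n,k}(\log(n/\delta))\quad\text{for all }k\le k'\le\kappa n.
$$
2. *If $g\in\mathcal G_\beta(A)$, then*
$$
\mathbb E\,e_2(\tilde g_k)\le\mathbb E\operatorname{vol}(\mathcal W_k)\le C\psi_{n,k}(1)=C\big(n^{-\theta}+n^{-1/D}k^{-d/D}\big).
$$
3. *If $A\ge A_0$ and $n\ge n_0$, then*
$$
\sup_{g\in\mathcal G_\beta^\infty(A)}\mathbb E\,e_1(\tilde g_k)\ge c\,\psi_{n,k}(\log n),\qquad
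\sup_{g\in\mathcal G_\beta^\infty(A)}\mathbb E\,e_2(\tilde g_k)\ge c\,\psi_{n,k}(1).
$$

Taking $\delta=1/n$ shows that the bounds on $\mathbb E\,e_1$ match for $k\le\kappa n$. The bounds on $\mathbb E\,e_2$ match for all $k$. The worst-case volume error has order $n^{-\theta}$ exactly when $k$ is at least of order $n^{(\beta-1)/(\beta+d)}$. A fixed $k\ge D$ gives only $n^{-1/D}$.

**Proposition 3 (no tuning and no positivity).** *Suppose only that $p\le b$. For every $g\in\mathcal G_\beta(A)$ and $0<\delta<1$, the untrimmed Manifoldron satisfies*
$$
\mu\{\tilde g_n\ne g\}\le Cn^{-\theta}+\frac{\log(1/\delta)}n
$$
*with probability at least $1-\delta$, where $C=C(D,\beta,A,b)$.*

Hence $C\epsilon^{-(\beta+d)/\beta}+2\epsilon^{-1}\log(1/\delta)$ samples suffice for error $\epsilon$. The classifier uses none of $\beta,A,b,\epsilon,\delta$.

**Proposition 4 (optimality among all classifiers).** *Suppose that Assumption 1 holds and $A\ge A_0$. For $n\ge n_0$, every classifier $\hat g$ satisfies*
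$$
\sup_{g\in\mathcal G_\beta^\infty(A)}\mathbb E\,e_1(\hat g)\ge c(\log n/n)^\theta,\qquad
\sup_{g\in\mathcal G_\beta^\infty(A)}\mathbb E\,e_2(\hat g)\ge cn^{-\theta}.
$$
*If the exponent $1-\theta$ in (3) is replaced by any $q\in(0,1-\theta)$, then $n^\theta\inf_{\hat g}\sup_g\mathbb E\,e_2(\hat g)\to\infty$, where $g$ ranges over the resulting enlargement of $\mathcal G_\beta(A)$.*

### B. Prediction at a Single Point

**Definition 3 (margin).** Let $0<t\le w$. A point $x$ has *margin $(t,w)$* in $\mathcal R$ if some unit vector $\nu$ satisfies, for all $z$,
$$
\nu\cdot z>-t+t|z|^2/w^2\ \Rightarrow\ x+z\in\mathcal R, \tag{4}
$$
$$
\nu\cdot z<-7t-t|z|^2/w^2\ \Rightarrow\ x+z\notin\mathcal R. \tag{5}
$$

The points $x+z$ in (4) form an open ball that contains $B(x,t/2)$ and has radius greater than $w^2/(2t)$. Margin $(t,w)$ implies margin $(t,u)$ for $t\le u\le w$.

**Lemma 1.** *Let $x\in\mathcal R$, $h=\operatorname{dist}(x,\partial\mathcal R)>0$, and $y\in\partial\mathcal R$.*

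*(a) If $w\ge h$, $|x-y|\le2w$, and $36L(y)w^\beta\le h$, then $x$ has margin $(h/4,w)$.*

*(b) If $|x-y|\le2h$, then $x$ has margin $(h/4,w)$ for some $w\ge\frac14(h/(36L(y)))^{1/\beta}$.*

*Proof.* (a) Put $t=h/4$ and take $\nu$ from (1). Since $v^\beta\le1+v^2$ for $v\ge0$,
$$
L(y)|x+z-y|^\beta\le L(y)w^\beta(9+2|z|^2/w^2)\le t(1+|z|^2/w^2). \tag{6}
$$
The right side is at most $2t$ when $|z|\le h$. Let $\alpha=\nu\cdot(x-y)$. The points $x-v\nu$ with $0\le v<4t$ belong to $\mathcal R$, so (1) gives $\alpha\ge2t$. A nearest boundary point $x+z$ satisfies $\alpha+\nu\cdot z\le2t$, so $\alpha\le6t$. Now (4) and (5) follow from (1) and (6).

(b) If $w_1=(h/(36L(y)))^{1/\beta}\ge h$, apply (a) with $w=w_1$. Otherwise take $w=t=h/4$. Then the condition in (4) forces $|z|<2t$, and no $z$ satisfies the condition in (5). ∎

The next lemma produces a retained simplex that covers the test point. Fix $0<t\le u$ and $\lambda>0$. For $\omega\in\{\pm1\}^D$, define the box
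$$
Q_\omega=\{z:\ 2\gamma_l\le\omega_lz_l\le3\gamma_l,\ l=1,\dots,D\},
$$
where every $\gamma_l$ equals $\lambda u$, except that $\gamma_D=\lambda t$ when $\omega_D=-1$. Each box has volume at least $\lambda^Dtu^d$.

**Lemma 2.** *There are $\lambda_0,C_0>0$ depending only on $D$ with the following property. Let $\lambda\le\lambda_0$, and suppose that, in some Cartesian coordinate system:*

* *(i) every $v\in\mathcal X_{1-i}$ satisfies $v_D\le-t+t|v|^2/u^2$;*
* *(ii) every $v\in\mathcal X_i$ satisfies $v_D\ge-7t-t|v|^2/u^2$;*
* *(iii) every $Q_\omega$ contains a sample;*
* *(iv) $B(0,C_0\sqrt\lambda\,u)$ contains at most $J$ samples.*

*Then, for all $k\ge J$, the ball $B(0,\lambda t)$ lies in $\mathcal S_i^k$ and $\tilde g_k=i$ on it.*

*Proof.* Constants in this proof depend only on $D$. Fix $x\in B(0,\lambda t)$. For small $\lambda$, the ball $\{v:v_D>-t+t|v|^2/u^2\}$ contains $x$ and all the boxes. By (i), the samples in the boxes have label $i$, and (V2) gives
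$$
\rho_{1-i}(x)\ge u^2/(4t). \tag{7}
$$

Consider any ball $B(x+o,r)$ that misses $\mathcal X_i$ and has $x$ in its closure. Put $\Pi=r^2-|o|^2\ge0$. Choose $\omega$ with $\omega_lo_l\ge0$ for all $l$, and a sample $x+z\in Q_\omega$. Then $\gamma_l\le\omega_lz_l\le4\gamma_l$. Since $|z-o|\ge r$,
$$
2\sum_l\gamma_l|o_l|+\Pi\le2o\cdot z+\Pi\le|z|^2\le16D\lambda^2u^2.
$$
Therefore, with $\mathbf e_D$ the last coordinate vector, we can write
$$
o=o'-\alpha\mathbf e_D,\qquad |o'|\le C\lambda u,\qquad 0\le\alpha\le C\lambda u^2/t,\qquad \Pi\le C\lambda^2u^2. \tag{8}
$$
In particular $\rho_i(x)\le C\lambda u^2/t$, which is smaller than the right side of (7) for small $\lambda$.

By (V1), $x$ lies in a Delaunay simplex of class $i$. Apply (8) to its circumball, and let $x+z$ now be one of its vertices. Condition (ii) gives $-z_D\le10t+2t|z|^2/u^2$. Hence
$$
|z|^2=2o'\cdot z-2\alpha z_D+\Pi\le C\lambda(u^2+|z|^2).
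$$
For small $\lambda$, all the vertices thus lie in a ball $B(0,C_1\sqrt\lambda\,u)$. Take $C_0=3C_1$. For any two vertices $v,v'$, the closed ball with center $v$ and radius $|v-v'|$ contains at most $J$ samples, by (iv). The simplex is therefore retained. Since also $\rho_i(x)<\rho_{1-i}(x)$, the prediction is $i$. ∎

For small $k$, the test point may be uncovered, and the nearest envelope decides. Call $(x,s)$ *$J$-dense* if every open ball of radius $s$ centered in $\Omega\cap B(x,2s)$ contains more than $J$ samples.

A *seed* is a simplex on $D+1$ samples that are one another's $D$ nearest neighbors and whose open circumball contains no sample. We say that a ball contains the seed if it contains its closed circumball. A seed whose vertices share a label is retained for every $k\ge D$.

**Lemma 3.** *Let $(x,s)$ be $J$-dense and $D\le k\le J$.*

*(a) Every retained simplex that meets $B(x,s)$ lies in $B(x,2s)$.*

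*(b) Suppose also that all samples in $B(x,2s)$ have label $i$ and that $B(x,s/4)$ contains a seed. Then $\mathcal S_{1-i}^k$ misses $B(x,s)$, and $\tilde g_k=i$ on $\Omega\cap B(x,s/4)$.*

*Proof.* (a) Let $z\in B(x,s)$ belong to the simplex, and let $vv'$ be a longest edge, of length $\ell$. The ball $B(v,\ell)$ contains at most $k$ samples, and its closure contains $z$. If $\ell\ge s$, shrink this ball toward $z$ by the factor $s/\ell$. The result lies inside $B(v,\ell)$, has radius $s$, and is centered in $\Omega\cap B(x,2s)$. This contradicts $J$-density. Thus $\ell<s$.

(b) The first claim follows from (a). A point of $B(x,s/4)$ is then at distance at least $3s/4$ from $\mathcal S_{1-i}^k$, and at distance less than $s/2$ from the seed. ∎

For a binomial variable $N$, we use the Chernoff bounds $\mathbb P(N\le\mathbb EN/2)\le e^{-\mathbb EN/8}$ and, when $\mathbb EN\le J/2$, $\mathbb P(N>J)\le e^{-J/6}$.

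**Lemma 4.** *Let $0<s\le1$. Each of the following holds with probability at least $1-Ce^{-cns^D}$.*

*(a) If $p\ge a$ on $\Omega\cap B(x,3s)$, then $(x,s)$ is $cns^D$-dense.*

*(b) If $a\le p\le b$ on a given ball of radius $s$ in $\Omega$, then that ball contains a seed.*

*The same bounds hold for a homogeneous Poisson process of intensity $n$ on $\mathbb R^D$, for all $s>0$.*

*Proof.* (a) Apply the Chernoff bound to the balls of radius $s/2$ centered at the $O(1)$ points of an $s/2$-net of $\Omega\cap B(x,2s)$.

(b) Inscribe a regular simplex in the unit sphere. Choose small disjoint balls around its vertices, so that any simplex with one vertex in each has its closed circumball in $B(0,2)$. If $B(0,6)$ contains one sample in each small ball and no other sample, then these samples form a seed.

Scale this pattern by $n^{-1/D}$. The given ball contains $\lfloor cns^D\rfloor$ disjoint copies, and for small $c$ their union $U$ satisfies $\mu(U)\le1/2$. In a Poisson process of intensity $n\mu$, the copies succeed independently, each with probability at least $c$. They all fail with probability at most $Ce^{-cns^D}$.

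Conditioning the process to have $n$ points multiplies the probability of an event determined inside $U$ by at most
$$
\frac{\max_j\mathbb P\{\mathrm{Poisson}(n-n\mu(U))=j\}}{\mathbb P\{\mathrm{Poisson}(n)=n\}}\le C,
$$
by Stirling's formula. The homogeneous case needs no conditioning. ∎

**Lemma 5 (pointwise error bound).** *Suppose that $p\le b$ on $\Omega$ and $p\ge a$ on $\mathcal R_i$. Let $x$ have margin $(t,w)$ in $\mathcal R_i$, and put*
$$
u=\min\{w,\max\{t,(k/n)^{1/D}\}\}.
$$
*With probability at least $1-Ce^{-cntu^d}$, for all $k'\ge k$, the set $\mathcal S_i^{k'}$ meets $B(x,t)$ and $\tilde g_{k'}=i$ on $B(x,ct)$.*

*Proof.* Let $J=\eta nu^D$, where $\eta\in(0,1)$ is a small constant.

If some $k'$ satisfies $k\le k'<J$, then $u>(k/n)^{1/D}$, and so $u=t$. Since $B(x,t/2)\subset\mathcal R_i$, Lemmas 3(b) and 4 apply with $s=t/6$ when $\eta$ is small. They handle all such $k'$ at once.

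For $k'\ge J$, apply Lemma 2 with origin $x$ and last axis $\nu$. The margin gives (i) and (ii). Choose the constant $\lambda$ so small that the ball in (iv) has mass at most $J/(2n)$. Then (iv) fails with probability at most $e^{-J/6}\le e^{-cntu^d}$. The boxes lie in $\mathcal R_i$, so (iii) fails with probability at most $2^De^{-a\lambda^Dntu^d}$. ∎

### C. Upper Bounds for Every Number of Neighbors

*Proof of Proposition 1.* Almost every $x\in\mathcal R_i$ with $p(x)>0$ is interior to $\Omega$ and is a Lebesgue point of both $p1_{\mathcal R_0}$ and $p1_{\mathcal R_1}$. Center the sample at such a point and dilate it by $n^{1/D}$. On every fixed ball, the result converges in total variation to a Poisson process of intensity $p(x)$ with all labels equal to $i$. Indeed, the cost of Poisson approximation is at most the mass of the shrinking ball, and the rescaled intensities converge in $L^1$. By Lemma 4, every open ball of positive mass therefore contains a seed with probability tending to one.

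1) Put $s=\epsilon/3$. Cover $\Omega$ by finitely many balls $B(x_j,s/4)$ with $x_j\in\Omega$, and let $\kappa$ be half their least mass. With probability tending to one, each of them contains a seed and more than $\kappa n$ samples. This event does not involve $g$, and it makes every $(x_j,s)$ $\kappa n$-dense.

Suppose that $\operatorname{dist}(x,\mathcal H(g))>\epsilon$ and $x\in B(x_j,s/4)$. Then $g$ is constant on the connected set $\Omega\cap B(x,\epsilon)$, which contains $\Omega\cap B(x_j,2s)$. Lemma 3(b) gives $\tilde g_k(x)=g(x)$.

For later use, note that under Assumption 1 this event fails with probability at most $Ce^{-cn}$, by Lemma 4 and the Chernoff bound. Here the constants also depend on $\epsilon$.

2) Fix $x$ as above and $\eta>0$, and consider the limiting Poisson process. Choose successively:

* $t=u$ so large that (iii) of Lemma 2 holds with probability at least $1-\eta$, for $\lambda=\lambda_0$;
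* $J$ so large that (iv) holds with probability at least $1-\eta$;
* $s\ge t$ so large that, with probability at least $1-\eta$, $(0,s)$ is $J$-dense and $B(0,s/4)$ contains a seed.

These events depend on a bounded window. For the dilated sample they therefore hold, with all labels in $B(0,2s)$ equal to $i$, with probability at least $1-3\eta-o(1)$.

As $u=t$, condition (ii) is automatic, and (i) holds because $\mathcal X_{1-i}$ misses $B(0,2t)$. Lemma 2 handles $k\ge J$, and Lemma 3 handles $k\le J$. Thus $\mathbb P(x\in\mathcal W_D)\to0$, and dominated convergence finishes the proof. ∎

*Proof of Proposition 2, parts 1 and 2.* Write $s=(k/n)^{1/D}$. Let $x$ be interior to $\mathcal R=\mathcal R_i$, at distance $h\le1$ from $\partial\mathcal R$. For every $y\in\partial\mathcal R$ with $|x-y|\le2h$, Lemmas 1(b) and 5 give
$$
\mathbb P\{\mathcal W_k\cap B(x,ch)\ne\varnothing\}\le
Ce^{-cnh^{1/\theta}L(y)^{-d/\beta}}+Ce^{-cnh\max\{h,s\}^d}. \tag{9}
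$$

1) Put $m=\log(n/\delta)$ and $\epsilon=C_2\psi_{n,k}(m)$. Consider the points with $\epsilon\le\operatorname{dist}(x,\mathcal H(g))\le1/(2A)$. For these points $h=\operatorname{dist}(x,\mathcal H(g))$, and we can choose $y$ with $L(y)\le A$. The right side of (9) is then at most $Ce^{-C_3m}$, where $C_3\to\infty$ as $C_2\to\infty$. These points have a $c\epsilon$-net of size at most $Cn^D$. For large $C_2$, a union bound shows that none of them lies in $\mathcal W_k$, except with probability $\delta/2$.

Points farther than $1/(2A)$ from $\mathcal H(g)$ are handled, for all $k'\le\kappa n$, by the proof of Proposition 1(1). The failure probability is at most $Ce^{-cn}$. If this exceeds $\delta/2$, then $m\ge c'n$, and the claim follows from $e_1\le2\sqrt D$ after enlarging $C_2$.

2) By (2), the admissible points $y$ in (9) have $\sigma$-measure at least $h^d/A$. They satisfy $h\le|x-y|\le2h$. Averaging over them gives
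$$
\mathbb P(x\in\mathcal W_k)\le C\int_{\partial\mathcal R}\frac{F(y,|x-y|)}{|x-y|^d}\,d\sigma(y),\qquad
F(y,v)=e^{-cnv^{1/\theta}L(y)^{-d/\beta}}+e^{-cnvs^d}.
$$
Since $L\ge1$, (3) gives $\sigma(\partial\mathcal R)\le A$, so $\partial\mathcal R$ has zero volume. Integrating over $x$ in polar coordinates about $y$, we obtain
$$
\mathbb E\operatorname{vol}(\mathcal W_k\cap\mathcal R)
\le C\int_{\partial\mathcal R}\int_0^\infty F(y,v)\,dv\,d\sigma(y)
\le C\int_{\partial\mathcal R}\Big(L^{1-\theta}n^{-\theta}+\frac1{ns^d}\Big)d\sigma.
$$
By (3), this is at most $C\psi_{n,k}(1)$. Sum over the two classes. ∎

### D. Removing the Lower Bound on the Density

*Proof sketch.* If $p$ may vanish, the boxes of Lemma 2 can stay empty. We show instead that every misclassified point touches a large ball that misses its own class. Up to a small volume, such points lie in a sample-free set taken from a small deterministic family (Lemma 6). We apply this fact in thin cells adapted to the boundary (Lemma 7).

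**Lemma 6.** *Fix $R>0$. For a finite set $P\subset\mathbb R^D$, let $Z(P)$ be the set of points of $\overline B(0,R)$ that lie on the boundary of an open ball of radius $1/4$ missing $P$. For each $0<\epsilon<1$, there is a family $\mathcal F$ of Borel sets with $\log|\mathcal F|\le C\epsilon^{-d/2}$ such that, for every $P$, some $F\in\mathcal F$ satisfies*
$$
F\cap P=\varnothing,\qquad \operatorname{vol}(Z(P)\setminus F)\le C\epsilon.
$$
*Here $C=C(D,R)$.*

*Proof.* By Bronshtein's theorem [13], the nonempty compact convex subsets of $\overline B(0,8)$ have an $\epsilon$-net in Hausdorff distance of cardinality at most $\exp(C\epsilon^{-d/2})$. Take the closed $\epsilon$-neighborhoods of its members, together with the empty set. By Steiner's formula, every compact convex $K\subset\overline B(0,8)$ lies in one of these sets, $K^+$, with $\operatorname{vol}(K^+\setminus\operatorname{int}K)\le C\epsilon$.

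Partition $\overline B(0,R)$ into $O(1)$ Borel pieces $Q$ of diameter at most $1/16$, and fix a finite $1/16$-net of $\overline B(0,R+1)$. Consider the pairs $(Q,o)$, with $o$ in this net, for which $1/8\le|z-o|\le1$ on $Q$. For each pair, let
$$
I_o(z)=\frac{z-o}{|z-o|^2},\qquad K_{Q,o}=\operatorname{conv}I_o(P\cap Q)\subset\overline B(0,8).
$$
Set $F=\bigcup_{(Q,o)}\{z\in Q:I_o(z)\notin K_{Q,o}^+\}$. This set misses $P$, and it takes at most $\exp(C\epsilon^{-d/2})$ values as $P$ varies.

Let $z\in Z(P)\cap Q$. Choose a net point $o$ within $1/16$ of the center of its empty ball. Then $(Q,o)$ is one of our pairs. Shrink the ball toward $z$ until $o$ is on its boundary. The inversion $I_o$ maps the shrunken ball onto an open half-space that misses $I_o(P\cap Q)$ and has $I_o(z)$ on its boundary. Hence $I_o(z)\notin\operatorname{int}K_{Q,o}$.

If also $z\notin F$, then $I_o(z)\in K_{Q,o}^+\setminus\operatorname{int}K_{Q,o}$. The Jacobian of $I_o$ has absolute value at least one on $Q$. Summing over the pairs gives the volume bound. ∎

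For $x$ interior to a region $\mathcal R$, let $\tau(x)\le1$ be the supremum of the radii of the open balls in $\mathcal R$ that contain $x$.

**Lemma 7.** *Let $\mathcal R\subset\Omega$ satisfy (2) and (3). Its interior is a countable union of sets $U_j$, with associated numbers $0<W_j\le2r_j$, such that:*

*(a) $\tau>r_j$ on $U_j$.*

*(b) There is an affine map $T_j$ with $T_j(U_j)\subset\overline B(0,R)$, where $R$ is an absolute constant. It divides lengths by $W_j^2/(2r_j)$ in one direction and by $W_j$ in the orthogonal directions.*

*(c) With $V_j=W_j^{D+1}/(2r_j)$, for every $n$,*
$$
\sum_j\min\{V_j,\ n^{-2/(D+1)}V_j^{d/(D+1)}\}\le Cn^{-\theta}.
$$

*Proof.* **Choice of scales.** Fix $r\in\{1/2,1/4,\dots\}$ and consider the points $x$ with $r<\tau(x)\le2r$. Call $W$ *rough at $x$* if
$$
W^{2-\beta}<72\,rL(y)\quad\text{for all }y\in\partial\mathcal R\cap\overline B(x,2W). \tag{10}
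$$
Let $h(x)=\operatorname{dist}(x,\partial\mathcal R)\le2r$ and $w=\sqrt{2rh(x)}\in[h(x),2r]$. The scale $w$ is rough. Otherwise Lemma 1(a) would give margin $(h(x)/4,w)$, and hence $\tau(x)\ge2w^2/h(x)=4r$. Let $W(x)$ be the largest rough scale among $w,2w,4w,\dots$ that does not exceed $2r$.

By the Vitali covering lemma, the balls $\overline B(x,2W(x))$ have a countable disjoint subfamily $B_j=\overline B(x_j,2W_j)$, where $W_j=W(x_j)$, such that each ball meets some $B_j$ with $W(x)\le2W_j$. Assign $x$ to $U_j$ for one such $j$, and set $r_j=r$. Doing this for every $r$ gives (a).

**Shape of the cells.** For $x\in U_j$, we have
$$
|x-x_j|\le6W_j,\qquad h(x)\le W(x)^2/(2r)\le2W_j^2/r.
$$
If $W_j>r$, the first inequality gives (b).

If $W_j\le r$, then $2W_j$ is not rough at $x_j$. Some boundary point $y$ therefore satisfies $|y-x_j|\le4W_j$ and $72rL(y)\le(2W_j)^{2-\beta}$. Let $\nu$ be its vector in (1). A boundary point $z$ nearest to $x\in U_j$ satisfies $|z-y|\le12W_j$, so
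$$
|\nu\cdot(z-y)|\le L(y)(12W_j)^\beta\le2W_j^2/r.
$$
Hence $|x-y|\le10W_j$ and $|\nu\cdot(x-y)|\le4W_j^2/r$. This gives (b).

**Summation.** Since $h(x_j)\le W_j\le1$, condition (2) gives $W_j^d\le A\sigma(B_j\cap\partial\mathcal R)$. The sum in (c) is therefore at most
$$
A\int_{\partial\mathcal R}\ \sum_{j:\,y\in B_j}\min\{W_j^2/r_j,\ n^{-2/(D+1)}r_j^{-d/(D+1)}\}\,d\sigma(y). \tag{11}
$$
The inner sum has at most one term for each dyadic value of $r_j$. Fix $y$ with $L=L(y)<\infty$, and put
$$
w_*=(nL)^{-1/(\beta+d)},\qquad t_*=Lw_*^\beta=L^{1-\theta}n^{-\theta},\qquad r_*=\frac{w_*^2}{72t_*}.
$$
Since $t_*w_*^d=1/n$, the terms with $r_j>r_*$ sum to at most $Cn^{-2/(D+1)}r_*^{-d/(D+1)}\le Ct_*$.

For a term with $r_j\le r_*$, (10) reads $(W_j/w_*)^{2-\beta}<r_j/r_*\le1$. This is impossible if $\beta=2$. If $\beta<2$, it implies $W_j/w_*<r_j/r_*$, because $0<2-\beta<1$. These terms thus sum to at most $\sum w_*^2r_j/r_*^2\le2w_*^2/r_*=144t_*$.

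Hence (11) is at most $Cn^{-\theta}\int L^{1-\theta}d\sigma$, and (3) proves (c). ∎

*Proof of Proposition 3.* Apply Lemma 7 to both regions. Their boundaries have zero volume. Let $x\in U_j\subset\mathcal R_i$ be misclassified. By (V2), $\rho_{1-i}(x)>r_j/2$. If $\rho_i(x)\le r_j/2$, then (V1) would put $x$ in the untrimmed complex $\mathcal S_i^n$, and the prediction would be correct. So $\rho_i(x)>r_j/2$, and for some unit vector $\xi$ the ball
$$
\{x+z:\ |z|^2<r_j\,\xi\cdot z\}
$$
misses $\mathcal X_i$.

Let $G$ be the inverse of the linear part of $T_j$. It is symmetric, with $|G\zeta|\le W_j|\zeta|$ and $|G\xi|\ge W_j^2/(2r_j)$. The image of the ball under $T_j$ therefore contains
$$
\{T_jx+\zeta:\ W_j^2|\zeta|^2<r_j(G\xi)\cdot\zeta\}.
$$
This is a ball of radius at least $1/4$ with $T_jx$ on its boundary. Thus $T_jx\in Z(T_j\mathcal X_i)$.

If $nV_j\le1$, we use only that $U_j$ lies in a set of volume $CV_j$. By Lemma 7(c), finitely many cells have $nV_j>1$. For each of them, apply Lemma 6 with $P=T_j\mathcal X_i$ and $\epsilon_j=(nV_j)^{-2/(D+1)}$, obtaining a set $F_j$. The set $\mathcal R_i\cap T_j^{-1}F_j$ contains no sample of either class. It covers the errors in $U_j$ up to volume $CV_j\epsilon_j$. Moreover,
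$$
V_j\epsilon_j=\epsilon_j^{-d/2}/n=n^{-2/(D+1)}V_j^{d/(D+1)}.
$$

Let $F^*$ be the union of these sample-free sets over both classes. By Lemma 7(c) and $p\le b$,
$$
\mu\{\tilde g_n\ne g\}\le\mu(F^*)+Cn^{-\theta},
$$
and $F^*$ belongs to a deterministic family of cardinality $N\le\exp(Cn^{1-\theta})$. A fixed set of mass greater than $v$ contains no sample with probability at most $e^{-nv}$. A union bound gives $\mu(F^*)\le(\log N+\log(1/\delta))/n$ with probability at least $1-\delta$. ∎

### E. Lower Bounds

Fix $g_0$ whose region $\mathcal R_1$ is a compact smooth domain interior to $\Omega$ and agrees with $\{z_D\ge0\}$ inside $B(0,1/2)$.

We use one fact about empty cells. Let $U_1,\dots,U_N$ be disjoint sets of mass at most $Cm/n\le1/2$, and let $Y$ count those that contain no sample. The events of being empty are pairwise negatively correlated, since $1-\alpha-\alpha'\le(1-\alpha)(1-\alpha')$. Thus $\operatorname{Var}Y\le\mathbb EY$, and
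$$
\mathbb EY\ge Ne^{-2Cm},\qquad \mathbb P(Y<\mathbb EY/2)\le4/\mathbb EY. \tag{12}
$$

*Proof of Proposition 4.* Fix a smooth $\phi:\mathbb R^d\to[0,1]$, supported in $(-1,1)^d$ and equal to one on $[-1/2,1/2]^d$. Fix $\Lambda\ge1$ and $0<\ell\le1/16$. For $1\le m\le\log n$, put
$$
w=(m/(n\Lambda))^{1/(\beta+d)},\qquad t=\Lambda w^\beta=\Lambda^{1-\theta}(m/n)^\theta.
$$
For large $n$, we have $t\le\min\{w,\ell^\beta\}$, and the ball of radius $\ell$ about $0$ in $\mathbb R^d$ contains $N\ge c(\ell/w)^d$ disjoint cubes $z_j+[-w,w]^d$. For $\omega\in\{\pm1\}^N$, obtain $g_\omega$ from $g_0$ by replacing the flat face with the graph of
$$
f_\omega(z')=t\sum_j\omega_j\,\phi((z'-z_j)/w).
$$

This function is $C$-Lipschitz, so (2) holds with a uniform constant. Its gradient is $(\beta-1)$-Hölder with constant $C\Lambda$, so $L\le C\Lambda$ on the part of the graph above $|z'|\le2\ell$. At all other boundary points, the bounds on $L$ for $g_0$ persist up to a constant. Indeed, for $y$ on the rest of the face, every modified point $z$ satisfies $|z_D|\le t\le|z-y|^\beta$ and so does not affect (1). For $y\notin B(0,1/2)$, it suffices that (1) only involves $|z|<1/8$ when $L\ge8$. The constants in this paragraph depend only on $D,\beta$.

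Choose $\omega$ uniformly at random. Up to a null set, flipping $\omega_j$ flips exactly the labels in
$$
U_j=\{(z',z_D):\ |z_D|<t\phi((z'-z_j)/w)\},
$$
a set with volume of order $m/n$. Given the labeled sample, $\omega_j$ remains uniform if $U_j$ is empty. Any classifier then errs at each point of $U_j$ with conditional probability $1/2$. With $m=1$, (12) gives
$$
\sup_\omega\mathbb E\,e_2(\hat g)\ge cN/n\ge c\,\ell^d\Lambda^{1-\theta}n^{-\theta}, \tag{13}
$$
where $c$ does not depend on $\ell$ or $\Lambda$.

First take $\Lambda=1$ and $\ell=1/16$. Then $g_\omega\in\mathcal G_\beta^\infty(A_0)$, and (13) is the bound on $e_2$. For $e_1$, take $m=c\log n$ with $c$ small. By (12), some $U_j$ is empty with probability tending to one. The center of the first empty cell is misclassified with conditional probability $1/2$, and it lies at distance at least $t/2$ from the boundary. This proves the bound on $e_1$.

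Finally, let $q<1-\theta$ and $\ell=\Lambda^{-q/d}/16$. Then $\int L^q\,d\sigma\le C(1+\ell^d\Lambda^q)\le A_0$ for both regions. By (13), the lower limit of $n^\theta$ times the minimax risk is at least $c\Lambda^{1-\theta-q}$. Let $\Lambda\to\infty$. ∎

*Proof of Proposition 2, part 3.* Let $m$ be either a large constant $m_0$ or $c_1\log n$ with $c_1$ small. Replacing $1$ and $\log n$ by these values changes $\psi_{n,k}$ by bounded factors. Put
$$
s=(\max\{k,m\}/n)^{1/D},\qquad t=m/(ns^d)\le s.
$$
Then $\psi_{n,k}(m)=(m/n)^\theta+t$, and Proposition 4 supplies the first term. If $s^2>t/16$, then $t\le C(m/n)^{2/(D+1)}\le C(m/n)^\theta$, and we are done. We may therefore assume $s^2\le t/16$. This gives $s^{D+1}\le m/n$, so $s\to0$ uniformly in the remaining values of $k$.

Take $g=g_0$. For $y$ on the flat face with $|y|\le1/8$, let
$$
U_y=y+[-2Ms,2Ms]^d\times[0,6t],
$$
where $M\ge6$ is a large constant. Its mass is at most $CM^dm/n$. Conditionally on $U_y$ being empty, the samples are independent, with density between $a$ and $2b$ on $\Omega\setminus U_y$ for large $n$. Under this conditional law, each of the following events has probability at least $15/16$.

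* *The set $\mathcal S_0^k$ meets $B(y-t\mathbf e_D,t)$.* The point $y-t\mathbf e_D$ has margin $(t,s)$ in $\mathcal R_0$, with $\nu=-\mathbf e_D$. Indeed, $t/s^2\ge16$ confines (4) and (5) to $|z|<1/8$, where the boundary is flat. Lemma 5 applies with $u=s$ and $ntu^d=m$. Choose $m_0$ large.
* *The pair $(y,Ms)$ is $k$-dense.* For large $M$, every ball of radius $Ms/2$ centered in $B(y,2Ms)$ has volume at least $c(Ms)^D$ outside the slab $0\le z_D\le6t$. Its expected count is at least $cM^D\max\{k,m\}$. Apply the net argument of Lemma 4(a), with $M$ large.

Suppose that both events hold. By Lemma 3(a), $\mathcal S_1^k\cap B(y,Ms)$ lies above height $6t$. Every point of the segment $\{y+v\mathbf e_D:t\le v\le2t\}$ is then at distance at least $4t$ from $\mathcal S_1^k$, and less than $4t$ from $\mathcal S_0^k$. Therefore
$$
\mathbb P(\text{the whole segment is misclassified}\mid U_y\text{ is empty})\ge7/8. \tag{14}
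$$

For $m=m_0$, the box is empty with probability at least $c$. Integrating (14) over $y$ and $v$ gives $\mathbb E\,e_2(\tilde g_k)\ge ct$.

For $m=c_1\log n$, choose $N\ge cs^{-d}\ge c(n/m)^{1/3}$ disjoint boxes $U_y$. For small $c_1$, (12) gives $\mathbb EY\to\infty$. Let $Y'$ count the empty boxes whose segments are not wholly misclassified. By (14), $\mathbb EY'\le\mathbb EY/8$, so $\mathbb P(Y'\ge\mathbb EY/2)\le1/4$. Together with (12), this gives $Y>Y'$ with probability at least $1/2$ for large $n$. On that event, $e_1(\tilde g_k)\ge t$. ∎

## V. Discussion

### A. Comparison with Other Overlap Rules

The Voronoi rule is what allows $k$ to be arbitrarily large. For a suitably chosen $k$, any overlap rule attains the optimal volume error over $\mathcal G_\beta^\infty(A)$. This follows from the bound
$$
\mathbb E\operatorname{vol}(\mathcal S_0^k\cap\mathcal S_1^k)\le C(k/n)^{\beta/D}, \tag{15}
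$$
which holds under Assumption 1 for $g\in\mathcal G_\beta^\infty(A)$ and $k\le\kappa n$.

To prove (15), let $x\in\mathcal R_i$ be at distance $h\in(0,1/(2A)]$ from $\mathcal H(g)$. By Lemma 1(b), it has a margin $(t,w)$ with $w\ge ch^{1/\beta}$. Every $v\in\mathcal X_{1-i}\cap B(x,w)$ satisfies $\nu\cdot(v-x)<0$, by (4). If $(x,w/2)$ is $k$-dense, Lemma 3(a) therefore gives $x\notin\mathcal S_{1-i}^k$. By Lemma 4(a), this fails with probability at most $C\exp(-cnh^{D/\beta})$ once $h\ge C(k/n)^{\beta/D}$.

Conditions (2) and (3) bound the volume of the $h$-neighborhood of $\mathcal H(g)$ by $Ch$, through a packing argument. Summing over dyadic $h$ gives $C(k/n)^{\beta/D}$. Farther points contribute at most $Ce^{-cn}$, as in the proof of Proposition 1(1). This proves (15).

When $k$ has order $n^{(\beta-1)/(\beta+d)}$, the right side of (15) has order $n^{-\theta}$. Changing the predictions on the overlap then does not affect the rate in Proposition 2(2).

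### B. Limitations for Future Improvements

* **Label noise.** As in [1, Proposition 1], the labels are deterministic. The proofs do not cover mislabeled samples.
* **Higher smoothness.** We treat $\beta\le2$ and make no optimality claim for smoother boundaries.
* **Computational variants.** We do not analyze feature bagging, neighbors computed separately in each class, or distances to the full hyperplanes that extend the facets. The constants depend on $D$ and have not been optimized.

## VI. Conclusion

We have replaced the qualitative boundary approximation theorem for the Manifoldron by matching upper and lower bounds in the sample size and the number of neighbors. A fixed number of neighbors gives the nearest-neighbor rate. The minimax volume rate begins when $k$ reaches order $n^{(\beta-1)/(\beta+D-1)}$. With overlaps resolved by Voronoi radii, trimming can be omitted without loss in this rate. The resulting classifier attains it for all bounded densities, under the weakest power-integrability condition on the local Hölder constant that permits it.
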